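# Pre-Treatment Fit Generically Identifies Synthetic Counterfactual Networks

Claude

*Autonomous unpublished manuscript*

### Abstract

We study how to impute a target network's post-treatment link probabilities from donor networks that share no individuals with it. The existing point identification result aligns each donor by Gromov–Wasserstein transport and needs all networks to rank pairs of individuals in the same way. We show that this requirement can be dropped for generic link functions.

We work in a smooth latent variable model with time-invariant characteristics and environments, where the target contains sufficiently many distinct types. For an open, dense and prevalent set of pre-treatment link functions, every synthetic network with convex weights on boundedly many donors has post-treatment error at most a constant times its pre-treatment error, however individuals are matched. Every exact population fit therefore identifies the counterfactual pair by pair. In contrast, with at least two unrestricted donors and two latent dimensions, label-free rules that align one donor at a time generically fail to recover the true matching. For dense networks with latent densities bounded below on $[0,1]^d$, a polynomial-time estimator attains the max-norm rate $N^{-1/(d+1)}\sqrt{\log N}$ under the convex hull condition.

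## 1 Introduction

A policy can replace many links in a network while barely changing its density. Banerjee et al. (2024) document how microfinance reshaped village networks, and Auerbach and Cai (2025) bound the extent of such rearrangement. To learn *which* links change, one needs the link probability of each pair under a treatment status that was never observed for that pair.

Hsiang (2026) obtains these probabilities by extending the synthetic control method to networks. Each donor is aligned to the target by Gromov–Wasserstein transport, and convex weights are then fitted to the pre-treatment data. Identification rests on two main conditions. The *convex hull* condition says that suitably aligned donors can reproduce the target. The *comonotonicity* condition says that each donor and the target order all pairs of individuals by dissimilarity in the same way. The first is the usual premise of synthetic control. The second serves to make the alignment step work, and it excludes donors whose members sort along different lines. This raises our question:

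> *"If a synthetic network reproduces the target before the treatment, under any matching of individuals, must it also reproduce the target afterwards?"*

There is reason to doubt it. A matching has free parameters for every individual in every donor, and a donor with the wrong environment might imitate the target by supplying the wrong individuals. We prove that this generically cannot happen. Let $S^{(w)}$ be a synthetic network and $P_G^{(w)}$ the target's link probabilities in period $w$. For generic three times continuously differentiable pre-treatment link functions, and all twice continuously differentiable post-treatment ones,

$$\|S^{(1)}-P_G^{(1)}\|_{\max}\le\kappa\,\|S^{(0)}-P_G^{(0)}\|_{\max}.\tag{1}$$

One constant $\kappa$ serves all network sizes, environments, matchings, and convex weights on a bounded number of donors. The target must contain individuals near each of finitely many types fixed in advance (Theorems 1 and 2). We also show the following.

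- An exact population fit can only match individuals who have identical latent characteristics. It thus separates individual from network heterogeneity and identifies the counterfactual without comonotonicity (Theorem 3).
- Donors must be aligned jointly. With at least two unrestricted donors and two latent dimensions, measurable label-free rules that treat donors separately fail generically. This includes the Gromov–Wasserstein rule (Theorem 4).
- In dense networks with latent densities bounded below, inequality (1) yields a consistent polynomial-time estimator. With a growing pool of randomly drawn donors, the convex hull condition can be dropped as well (Theorem 5).

Our assumptions and those of Hsiang (2026) are not nested. We require more smoothness, and our exceptional set contains symmetric models that his theory covers. Our constants are not explicit.

### Literature Review

Abadie et al. (2010) show that, in a linear factor model, pre-treatment fit controls the bias of a synthetic control. Inequality (1) is a counterpart for unlabeled networks. Our measure of imbalance combines a mean discrepancy with a dispersion term, as does the criterion of Abadie and L'Hour (2021).

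The closest work is Hsiang (2026), from which we take the problem and the convex hull condition. Martín et al. (2026) recover the weights of a network that is assumed to be a Gromov–Wasserstein barycenter of given templates. Jalan et al. (2024) transfer information between networks with known node correspondence, and Wang et al. (2025) align a single source by optimal transport. We know of no earlier result that identifies the alignments from the convex combination itself.

Generic identification by dimension counting appears in McManus (1992) and Sontag (2002). We use the covering argument of Sauer et al. (1991), the notion of prevalence of Hunt et al. (1992), and the smoothed viewpoint of Spielman and Teng (2004). Our second-order normalization resembles the one used for finite mixtures by Chen (1995).

Recovering points from pairwise measurements is the subject of rigidity theory (Gortler et al., 2010; Cruickshank et al., 2023). There the measurement function is fixed and the points are generic. Here the function is generic and the weights are unknown. Locating points from a few anchors is known as lateration (see Arias-Castro and Vishwanath, 2023). Our denoiser combines the pseudo-distance of Zhang et al. (2017) with two-sided neighbor averaging, as in Sadhukhan et al. (2024).

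Section 2 describes the model and the estimator. Section 3 establishes generic rigidity, Section 4 derives identification, and Section 5 treats large samples. The Appendix contains all proofs.

## 2 Synthetic Networks Aligned by Fit

### 2.1 Setting

Networks $g<G$ are donors and network $G$ is the target. Individual $i\le N_g$ of network $g$ has an unobserved characteristic $\xi_{g,i}\in\Xi=[0,1]^d$ with law $\mu_g$. The network has an unobserved environment $\gamma_g=(\lambda_g,\eta_g)$. The loading $\lambda_g$ is a probability vector in $\mathbb R^R$, and $\eta_g\in H=[0,1]^{d_\eta}$ with $d_\eta\ge0$. In period $w\in\{0,1\}$ the link probabilities are

$$P^{(w)}_{g,i,j}=f_g^{(w)}(\xi_{g,i},\xi_{g,j}),\qquad f_g^{(w)}(x,y)=\sum_{r=1}^R\lambda_{g,r}\,\phi_r^{(w)}(x,y,\eta_g).\tag{2}$$

The *link function* $\phi^{(w)}=(\phi_1^{(w)},\dots,\phi^{(w)}_R)$ is unknown and symmetric in $(x,y)$. We observe adjacency matrices $A_g^{(0)}$ for $g\le G$ and $A_g^{(1)}$ for $g<G$. The estimand is $P_G^{(1)}$. Model (2) has three useful special cases.

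- *Unrestricted donors.* Take $d_\eta=0$, $R=G-1$, $\lambda_g=\mathbf e_g$ for $g<G$, and $\lambda_G=\delta^*$. The donors' link functions are unrelated, and $f_G^{(w)}=\sum_g\delta_g^*f_g^{(w)}$. This is Assumption 2 of Hsiang (2026), written in his reference coordinates.
- *Factor models.* Take $d_\eta=0$ and any $R$. The donors may be linearly dependent.
- *Nonlinear environments.* Take $R=1$. Then $f_g^{(w)}=\phi^{(w)}(\cdot,\cdot,\eta_g)$, with no convex hull restriction.

Let $\mathcal C^k$ be the space of $k$ times continuously differentiable maps $\Xi\times\Xi\times H\to\mathbb R^R$ that are symmetric in the first two arguments. Its norm $\|\cdot\|_k$ is the largest absolute value of a partial derivative of order at most $k$. For vectors, $|\cdot|$ is the maximum norm. Matrix norms range over off-diagonal entries.

**Definition 1** (Synthetic network). A synthetic network consists of convex weights $\delta$ on the donors and a *counterpart* $u_{g,i}\in\Xi$ for every donor $g$ and target individual $i$. Its link probabilities are

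$$S^{(w)}_{i,j}=\sum_{g<G}\delta_gf_g^{(w)}(u_{g,i},u_{g,j}).$$

Its *size* is the number of pairs $(g,r)$ with $\delta_g\lambda_{g,r}>0$.

The assignment of counterparts need not be injective, continuous or measure preserving. Throughout, $K\ge R$ is a fixed bound on the size. If at most $J$ donors have positive weight, $K=JR$ suffices. For unrestricted donors, $K=G-1$ suffices. We set

$$q=d+d_\eta,\qquad D=5Kq,\qquad m=50D.$$

### 2.2 Challenges and Conceptual Solutions

The counterparts of $n$ individuals supply order $n$ free parameters, whereas their links impose order $n^2$ equations. A wrong matching should therefore fail to fit once $n$ is moderately large. Three obstacles separate this count from (1).

First, errors in different donors can cancel to first order, so matchings close to the truth have no uniform separation from it. We divide each equation by a measure of imbalance, which places all matchings in one bounded family.

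Second, the equations need not be independent, since a matching can evaluate the link function at the same points repeatedly. We show that convexity of the weights makes the system diagonally dominant, so that a fixed fraction of the equations are independent.

Third, a single mismatched individual disturbs only one row. We first control a large share of $m$ designated individuals, called anchors, and then locate everyone else relative to them.

### 2.3 Algorithm of the Proposed Method

Fix $J\le G-1$ and let $N=\min_gN_g$. A synthetic network is *feasible* if it uses at most $J$ donors and its counterparts are sampled donor individuals. Replacing the donors' probabilities by estimates gives $\hat S^{(w)}$ and the observed misfit $\hat F=\|\hat S^{(0)}-\hat P_G^{(0)}\|_{\max}$.

**Step 0. Denoising.** In network $g$, let $\mathcal A$ contain the first $\lfloor N_g/2\rfloor$ individuals and $\mathcal B$ the rest. Compute

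$$\hat d(i,k)=\max_{l\ne i,k}\frac1{|\mathcal B|}\Big|\sum_{j\in\mathcal B}(A^{(0)}_{g,i,j}-A^{(0)}_{g,k,j})A^{(0)}_{g,l,j}\Big|.$$

Let $\mathcal N_i$ contain the $\lceil N_g^{1/(d+1)}\rceil$ members of $\mathcal A$ nearest to $i$, with ties broken by index. Define $\hat P^{(w)}_{g,i,j}$ as the average of $A_g^{(w)}$ over $\mathcal N_i\times\mathcal N_j$, including when $i=j$.

**Step 1. Matching the anchors.** Enumerate every choice of $J$ donors, convex weights in multiples of $1/N$, a set of $m$ target individuals, and counterparts for those individuals.

**Step 2. Matching everyone else.** For each choice, give each remaining individual the counterparts that minimize its largest estimated pre-treatment residual against the $m$ chosen individuals.

**Step 3. Imputation.** Select the completed synthetic network with the smallest $\hat F$, and return $\hat P_G^{(1)}=\hat S^{(1)}$.

The running time is $G^J(\max_gN_g)^{O(mJ)}$. It is polynomial but not practical. Theorem 5 (i) also covers any faster heuristic, with a guarantee in terms of the misfit that it achieves.

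## 3 Population Problem

### 3.1 Imbalance and Rigidity

Number the pairs $(g,r)$ used by a synthetic network as $k=1,\dots,K$, and give them the weights $p_k=\delta_g\lambda_{g,r}$, padding with zeros. This leads to the following notion.

**Definition 2** (Configuration and imbalance). A *configuration* consists of a set of individuals with characteristics $\xi_i\in\Xi$, an environment $(\lambda,\eta)$, and a probability vector $p\in\mathbb R^K$. It also specifies, for each $k\le K$, a label $r_k\le R$, a point $\tilde\eta_k\in H$ and counterparts $u_{k,i}\in\Xi$. Its *residuals* are the linear functionals

$$E_{ij}(\phi)=\sum_kp_k\phi_{r_k}(u_{k,i},u_{k,j},\tilde\eta_k)-\sum_r\lambda_r\phi_r(\xi_i,\xi_j,\eta).$$

With $v_{k,i}=(u_{k,i}-\xi_i,\tilde\eta_k-\eta)\in[-1,1]^q$, put

$$b_r=\sum_{k:r_k=r}p_k-\lambda_r,\qquad B_{r,i}=\sum_{k:r_k=r}p_kv_{k,i},\qquad V_i=\sum_kp_k|v_{k,i}|^2.$$

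The *imbalance* of individual $i$ is $s_i=\max\{\max_r|b_r|,\ \max_r|B_{r,i}|,\ V_i\}$.

For a synthetic network, $E_{ij}(\phi^{(w)})=S^{(w)}_{i,j}-P^{(w)}_{G,i,j}$. The imbalance does not depend on the period, and it bounds the error in both.

**Lemma 1** (Imbalance bounds the error). *There is $C_0=C_0(R,d,d_\eta)$ such that $|E_{ij}(\phi)|\le C_0\|\phi\|_2\max\{s_i,s_j\}$ for every configuration and every $\phi\in\mathcal C^2$.*

We need a converse for the pre-treatment period. Fix any distinct points $a=(a_1,\dots,a_m)$ in $\Xi$, and let $\tau=\frac16\min_{j\ne l}|a_j-a_l|$.

**Definition 3** (Rigidity). Let $0<t\le\tau$. Individuals $1,\dots,m$ of a configuration are *anchors* if $|\xi_j-a_j|\le t$ for every $j\le m$. A link function $\phi$ is *$t$-rigid at $a$* if, in every configuration with anchors, every individual $i$ satisfies

$$s_i\le t^{-4}F_i(\phi),\qquad F_i(\phi)=\max\big\{|E_{jl}(\phi)|:\ j,l\in\{1,\dots,m\}\cup\{i\},\ j\ne l\big\}.$$

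It is *rigid at $a$* if it is $t$-rigid for some $t$.

### 3.2 Rigidity Is Generic

Let $\psi_1,\psi_2,\dots\in\mathcal C^3$ have dense linear span in $\mathcal C^2$. Symmetrized monomials are one example. Let $Z=\sum_{l\le L}Y_l\psi_l$, with $Y$ uniform on $[-1,1]^L$.

**Theorem 1** (Generic rigidity). *Fix $K\ge R$ and any $m=250K(d+d_\eta)$ distinct points $a$. There is $L_0$ such that the following statements hold for every $L\ge L_0$.*

*(i) For each $M$ there is $C$ such that, for all $\|\phi_0\|_3\le M$, $\sigma\in(0,1]$ and $t\in(0,\tau]$,*

$$\mathbb P(\phi_0+\sigma Z\text{ is not }t\text{-rigid at }a)\le Ct/\sigma^2.$$

*(ii) The link functions that are rigid at $a$ form an open and dense subset of $\mathcal C^3$. This set is prevalent: for every $\phi_0\in\mathcal C^3$, it contains $\phi_0+Z$ almost surely.*

Statement (i) quantifies how rare poorly conditioned models are. After a random perturbation of size $\sigma$ to any smooth model, one can take $t^{-4}=O(\alpha^{-4}\sigma^{-8})$ with probability $1-\alpha$.

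### 3.3 Discussion on the Rigidity Condition

Rigidity restricts only $\phi^{(0)}$. The exceptional set does not depend on the environments, the latent distributions or the effect of the treatment.

The exceptional set is not empty. It contains every model with a characteristic that is irrelevant before the treatment, since pre-treatment data cannot reveal such a characteristic. It also contains models with exact symmetries, such as those in which links depend only on $|x-y|$. Rigidity thus plays the part of the rank condition on pre-treatment factors in Abadie et al. (2010).

## 4 Identification in the Population Problem

### 4.1 From Pre-Treatment Fit to Post-Treatment Error

**Theorem 2** (Fit controls the counterfactual). *Let $\phi^{(0)}$ be $t$-rigid at $a$, let $\phi^{(1)}\in\mathcal C^2$, and put $\kappa=C_0\|\phi^{(1)}\|_2t^{-4}$. Suppose that, for each $j\le m$, at least a fraction $\beta>0$ of the target's individuals lie within distance $t$ of $a_j$. Every synthetic network of size at most $K$ satisfies the following statements.*

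*(i) Inequality (1) holds.*

*(ii) Let $\bar E_i=N_G^{-1}\sum_{j\ne i}|S^{(0)}_{i,j}-P^{(0)}_{G,i,j}|$, and let $\bar E$ be its average over $i$. Then*

$$|S^{(1)}_{i,j}-P^{(1)}_{G,i,j}|\le\kappa\beta^{-2}(\bar E_i+\bar E_j+\bar E).$$

*In particular, $\|S^{(1)}-P_G^{(1)}\|_{\mathrm F}\le3\kappa\beta^{-2}\|S^{(0)}-P_G^{(0)}\|_{\mathrm F}$.*

For $K$ unrestricted donors, a target with $250Kd$ distinct individuals is generically enough for (1). This order cannot be improved.

**Proposition 1** (Small targets can be overfitted). *Consider $K$ unrestricted donors with all $\delta_g^*>0$. Suppose the target has $2\le N_G\le2Kd$ individuals, located at distinct interior points. For every $\phi^{(0)}\in\mathcal C^2$ there is a smooth $\phi^{(1)}$ such that no finite $\kappa$ makes (1) hold for all synthetic networks.*

*Remark 1* (Why the weights are convex). Let $R=1$, $d_\eta=0$ and $d\ge2$. By continuity there are $x\ne x'$ with $\phi^{(0)}(x,x)=\phi^{(0)}(x',x')$. Give three donors the weights $(1,1,-1)$. Match the first correctly, and send everyone to $x$ in the second and to $x'$ in the third. The pre-treatment fit is exact, but the imputation is wrong whenever $\phi^{(1)}(x,x)\ne\phi^{(1)}(x',x')$.

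### 4.2 Identification without Comonotonicity

In the population, the researcher knows the observed networks $(f_g^{(w)},\mu_g)$ up to a measure-preserving relabeling of each network that is common to both periods. An *alignment* is a joint law $\mathcal P$ of $(\xi,u_1,\dots,u_{G-1})$ in which $\xi\sim\mu_G$ and the law of $u_g$ is absolutely continuous with respect to $\mu_g$. We call $(\delta,\mathcal P)$ an *exact fit in period $w$* if $\delta$ is a vector of convex weights and

$$f_G^{(w)}(\xi,\xi')=\sum_{g<G}\delta_gf_g^{(w)}(u_g,u_g')\qquad\mathcal P\otimes\mathcal P\text{-a.e.}\tag{3}$$

Relabelings carry exact fits to exact fits. Hence the exact fits in period 0 can be found from population information.

**Theorem 3** (Identification). *Let $K\ge R$ bound the total number of nonzero donor loadings. Let $\phi^{(0)}\in\mathcal C^3$ be rigid at points $a$ in the support of $\mu_G$, and let $\phi^{(1)}$ be any Borel function.*

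*(i) The pair $(\delta,\mathcal P)$ is an exact fit in period 0 if and only if $\sum_g\delta_g\lambda_g=\lambda_G$ and every donor with $\delta_g>0$ has $\eta_g=\eta_G$ and $u_g=\xi$ almost surely.*

*(ii) Such a fit exists if and only if $\lambda_G$ lies in the convex hull of $\{\lambda_g:g<G,\ \eta_g=\eta_G,\ \mu_G\ll\mu_g\}$.*

*(iii) Every exact fit in period 0 is an exact fit in period 1. Hence the counterfactual is identified whenever one exists.*

Statement (ii) consists of a convex hull condition and an overlap condition. One would impose both even if the latent characteristics were observed. In this sense the missing node correspondence generically costs nothing for identification.

*Remark 2* (Block models). Let $d_\eta=0$, and suppose there are finitely many blocks, at least $m$ of which occur in the target. Place the blocks at distinct points of $\Xi$. For a large degree, almost every symmetric polynomial is rigid, and evaluation at these points maps such polynomials linearly onto the $R$-tuples of symmetric block matrices. By Fubini's theorem, Theorem 3 applies to Lebesgue-almost every tuple of pre-treatment block matrices.

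Particular models can also be checked directly. The next proposition covers the pre-treatment link functions of simulation Design 1 in Hsiang (2026), where comonotonicity is not imposed.

**Proposition 2** (Homophily and popularity). *Let $d=1$, $d_\eta=0$ and $\phi^{(0)}(x,y)=(e^{-c(x-y)^2},\,xy,\,c')$, with $c>0$ and $0<c'\le1$. Suppose $\mu_G$ has full support, and every donor has a non-atomic $\mu_g$ and $\lambda_{g,1},\lambda_{g,2}>0$. Then statements (i)–(iii) of Theorem 3 hold.*

### 4.3 Donors Cannot Be Aligned One at a Time

Consider at least two unrestricted donors, with fixed weights satisfying $\delta_1^*,\delta_2^*>0$. Let $d\ge2$ and let every $\mu_g$ be uniform. The *true coupling* of a donor individual $u$ with a target individual $\xi$ is $u=\xi$. Let $\mathcal O\subset\mathcal C^3$ be the open set of link functions with all components in $(0,1)$.

A *donor-by-donor rule* assigns to the pre-treatment kernels $(f,f')$ of one donor and the target a nonempty set $\Pi(f,f')$ of couplings of $u$ and $\xi$. It is *label-free* if

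$$\Pi(f\circ(T\times T),f')=(T^{-1}\times\mathrm{id})_\#\Pi(f,f')$$

for every volume-preserving diffeomorphism $T$. Hsiang's rule is an example. It returns the Gromov–Wasserstein couplings, which minimize $\mathbb E[(d_f^2(u,u')-d_{f'}^2(\xi,\xi'))^2]$ over two independent draws, where $d_f^2(x,x')=\int(f(x,y)-f(x',y))^2\,dy$. Given couplings and weights, his imputation is

$$\sum_g\delta_g\,\mathbb E[f_g^{(1)}(u_g,u_g')\mid\xi,\xi'].\tag{4}$$

**Theorem 4** (Generic failure of separate alignment). *In this setting, the following statements hold.*

*(i) For a label-free donor-by-donor rule, let $W$ be the set of $\phi^{(0)}\in\mathcal O$ at which it returns only the true coupling for donor 1. If $W$ is Borel, then it is meager.*

*(ii) For an open and dense set of $\phi^{(0)}\in\mathcal O$, no Gromov–Wasserstein coupling for donor 1 is the true coupling.*

*(iii) Fix any weights and couplings, where the coupling for donor 1 is not the true one. Then (4) equals $f_G^{(1)}$ only for $\phi^{(1)}$ in a proper closed subspace of $\mathcal C^2$.*

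By Theorems 1, 3 and 4, on an open and dense set of these pre-treatment models the counterfactual is identified, yet Gromov–Wasserstein imputation misses it for generic treatments.

## 5 Large Sample Theory

**Assumption 1** (Sampling and smoothness). The following conditions hold.

(i) The characteristics are independent, and every $\mu_g$ dominates a fixed positive multiple of Lebesgue measure on $\Xi$.

(ii) Given the characteristics, the vectors $(A^{(0)}_{g,i,j},A^{(1)}_{g,i,j})$ are independent across networks and unordered pairs, with Bernoulli entries whose means follow (2). Diagonal entries are zero.

(iii) $N\to\infty$, and $G$ and $\max_gN_g$ are bounded by a fixed power of $N$.

(iv) $J$, $K$ and the link functions are fixed. Every feasible synthetic network has size at most $K$, $\phi^{(0)}\in\mathcal C^3$ is rigid at some $a$, and $\phi^{(1)}\in\mathcal C^2$.

Write $r_N=N^{-1/(d+1)}\sqrt{\log N}$. The constants below are uniform over the environments.

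**Proposition 3** (Denoising). *Under Assumption 1, with probability tending to one, every entry estimated in Step 0 has error at most $Cr_N$.*

Let $F^*$ be the smallest value of $\|S^{(0)}-P_G^{(0)}\|_{\max}$ among feasible synthetic networks.

**Theorem 5** (Max-norm rate of convergence). *Under Assumption 1, the following statements hold.*

*(i) With probability tending to one, all feasible synthetic networks satisfy $\|\hat S^{(1)}-P_G^{(1)}\|_{\max}\le C(\hat F+r_N)$.*

*(ii) With probability tending to one, the estimator of Section 2.3 satisfies $\|\hat P_G^{(1)}-P_G^{(1)}\|_{\max}\le C(F^*+r_N)$.*

*(iii) If $\lambda_G$ is a convex combination of the loadings of at most $J$ donors with $\eta_g=\eta_G$, this error is $O_p(r_N)$.*

*(iv) Suppose instead that $R=1$, $J\ge d_\eta+1\ge2$ and $G\to\infty$. Let $\eta_G$ be a fixed interior point, and let the donors' $\eta_g$ be independent draws from a density bounded below on $H$. Then the error is $O_p(r_N+G^{-2/d_\eta})$.*

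Under comonotonicity and his other conditions, Hsiang (2026) obtains the exponent $1/(\max\{d,2\}(d+2))$ using global solutions of nonconvex transport problems. For $d=1$ his exponent is $1/6$ and ours is $1/2$. We do not claim that $r_N$ is optimal.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Let $\iota_1(x,\eta)=(x,0,\eta)$ and $\iota_2(x,\eta)=(0,x,0)$. Put $z_{ij}=(\xi_i,\xi_j,\eta)$ and $v_{k,ij}=\iota_1v_{k,i}+\iota_2v_{k,j}$, so that $z_{ij}+v_{k,ij}=(u_{k,i},u_{k,j},\tilde\eta_k)$. Taylor's formula gives

$$\begin{aligned}E_{ij}(\phi)={}&\sum_r\big[b_r\phi_r(z_{ij})+\nabla\phi_r(z_{ij})\cdot(\iota_1B_{r,i}+\iota_2B_{r,j})\big]\\&+\sum_kp_k\int_0^1(1-\rho)\,\nabla^2\phi_{r_k}(z_{ij}+\rho v_{k,ij})[v_{k,ij},v_{k,ij}]\,d\rho.\end{aligned}\tag{5}$$

The bound follows because $\sum_kp_k|v_{k,ij}|^2\le V_i+V_j$. □

### A.2 Proof of Theorem 1

Constants in this subsection do not depend on $t$, $\sigma$ or the configuration. We consider two types of *arrays* of normalized residuals.

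- *Type A.* Take $n=33D$ anchors of a configuration, renumbered so that $s_1\ge\dots\ge s_n>0$. The array is $\ell_{ij}=E_{ij}/s_i$ for $i<j$. Put $Q=nD$.
- *Type B.* Take an individual $i$ with $s_i>0$, and $17D$ anchors $j$ that satisfy $|\xi_j-\xi_i|\ge2\tau$ and $u_{k,j}=\xi_j$ for all $k$. The array is $\ell_{ij}=E_{ij}/s_i$, indexed by $j$. Put $Q=D$.

Anchors are at least $4\tau$ apart, so the individuals in any array are at least $2\tau$ apart. Every entry has $s_j\le s_i$. For type B this holds because $v_{k,j}$ is $v_{k,i}$ with its first $d$ coordinates set to zero. Lemma 1 therefore gives

$$|\ell_{ij}(\phi)|\le C_0\|\phi\|_2.\tag{6}$$

The next two lemmas show that an array has $Q$ parameters and at least $2Q$ independent entries.

**Lemma A.1** (Few parameters). *For each type there is a collection of at most $Ct^{-Q}$ arrays of that type with the following property. Every array $\ell$ of that type has a member $\ell'$ of the collection with $|\ell(\phi)-\ell'(\phi)|\le Ct\|\phi\|_3$ for all $\phi\in\mathcal C^3$.*

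*Proof.* For $s_i>0$, put $\tilde v_{k,i}=\sqrt{p_k/s_i}\,v_{k,i}$ and

$$\theta_i=\big((b_r/s_i)_r,\ (B_{r,i}/s_i)_r,\ (v_{k,i})_k,\ (\tilde v_{k,i})_k\big).$$

This vector has $R+Rq+2Kq\le4Kq$ coordinates, all in $[-1,1]$.

For type A, put $\omega_i=\sqrt{s_{i+1}/s_i}\in(0,1]$ and $\omega_{ij}=\omega_i\cdots\omega_{j-1}=\sqrt{s_j/s_i}$. Divide (5) by $s_i$. The gradient is then applied to $\iota_1B_{r,i}/s_i+\omega_{ij}^2\iota_2B_{r,j}/s_j$. After absorbing $p_k$, the Hessian is applied to two copies of $\iota_1\tilde v_{k,i}+\omega_{ij}\iota_2\tilde v_{k,j}$. The array is thus determined by the labels $r_k$, the positions of the anchors, and the coordinates of $\eta$, $(\omega_i)$ and $(\theta_i)$. These coordinates number at most $d_\eta+n-1+4Kqn\le nD$.

For type B, the terms involving $\iota_2$ vanish. The array is determined by the labels, the positions of the anchors, and the at most $q+4Kq\le D$ coordinates of $(\xi_i,\eta,\theta_i)$.

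Fix the labels and the ordered list of anchors, for which there are finitely many choices. Each anchor's position then varies by at most $2t$. Partition the remaining coordinates into cubes of side $t$, and choose one array from each occupied cube. The domain of $\phi$ is convex, so $\phi$, $\nabla\phi$ and $\nabla^2\phi$ are $C\|\phi\|_3$-Lipschitz. All other factors are polynomials in bounded coordinates. Two arrays from the same cube therefore differ by at most $Ct\|\phi\|_3$. □

**Lemma A.2** (Many independent entries). *There is $L_0$ such that, for $L\ge L_0$, every array satisfies*

$$\mathbb P\big(|\ell(\phi_0+\sigma Z)|\le\epsilon\big)\le C(\epsilon/\sigma)^{2Q}\qquad\text{for all }\phi_0\in\mathcal C^3,\ \epsilon>0.$$

*Proof.* **Discarding exchanged pairs.** Let $\mathcal E$ contain the index pairs $(i,j)$ for which $|u_{k,i}-\xi_j|\ge\tau$ for all $k$. By separation, each $(k,i)$ excludes at most one $j$. For type A, $|\mathcal E|\ge\binom n2-nK\ge16Q$, since $D\ge2K+1$. For type B, $|\mathcal E|\ge17D-K\ge16Q$.

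**Test functions.** On $\mathbb R^{2d+d_\eta}$ define $\chi(v)=(1-\tau^{-2}\sum_\nu v_\nu^2)_+^4$. It vanishes for $|v|\ge\tau$, and $1-\chi(v)\ge|v|^2$ for $|v|\le1$. Let $c(v)$ range over the finitely many $\mathbb R^R$-valued functions

$$(1,\dots,1),\qquad\mathbf e_r,\qquad v_\nu\mathbf e_r.$$

A test function for $(i,j)$ is $h(x,y,\eta')=h^0(x,y,\eta')+h^0(y,x,\eta')$, where $h^0(z)=c(z-z_{ij})\chi(z-z_{ij})$. Its components are bounded by one. It vanishes outside the set $U_{ij}$ on which one of $x,y$ is at distance less than $\tau$ from $\xi_i$ and the other is at distance less than $\tau$ from $\xi_j$. These sets are disjoint for different index pairs.

Fix $(i,j)\in\mathcal E$. The reflected term vanishes at $z_{ij}$, and by the definition of $\mathcal E$ it vanishes at every $z_{ij}+v_{k,ij}$. Hence

$$E_{ij}(h)=\sum_kp_kc_{r_k}(v_{k,ij})\chi(v_{k,ij})-\lambda\cdot c(0).$$

Put $\varrho=\sum_kp_k(1-\chi(v_{k,ij}))$. Since the $p_k$ are nonnegative, $\varrho\ge V_i$. The choice $c=(1,\dots,1)$ gives $E_{ij}(h)=-\varrho$. The choice $c=\mathbf e_r$ gives a value within $\varrho$ of $b_r$. For each coordinate of $B_{r,i}$, some choice $c=v_\nu\mathbf e_r$ gives a value within $\varrho$ of that coordinate. Let $h_{ij}$ be a test function that maximizes $|E_{ij}(h)|$. Then

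$$|E_{ij}(h_{ij})|\ge\varrho,\qquad s_i\le|E_{ij}(h_{ij})|+\varrho\le2|E_{ij}(h_{ij})|.$$

**Diagonal dominance.** The test functions of all other pairs vanish on $U_{ij}$, and at most one of them is nonzero at any point. Therefore

$$\sum_{(i',j')\ne(i,j)}|E_{ij}(h_{i'j'})|\le\sum_kp_k\mathbf 1\{z_{ij}+v_{k,ij}\notin U_{ij}\}\le\varrho.$$

Consider the matrix $(\ell_{ij}(h_{i'j'}))$ indexed by $\mathcal E$. In absolute value, each diagonal entry is at least $1/2$ and at least the sum of the other entries in its row.

Keep each index independently with probability $1/4$. Given that an index is kept, Markov's inequality shows that its remaining off-diagonal sum is at most half its diagonal entry with probability at least $1/2$. Hence some outcome has at least $|\mathcal E|/8\ge2Q$ such indices. Let $\mathsf M$ be the principal submatrix on $2Q$ of them. Inspecting the row of a largest coordinate of $y$ gives $|\mathsf My|\ge|y|/4$.

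**Passing to the perturbation.** As the center $z_{ij}$ ranges over $\Xi\times\Xi\times H$, the test functions form a compact subset of $\mathcal C^2$. By density there is $L_0$ such that each lies within $1/(16C_0Q)$ of a combination of $\psi_1,\dots,\psi_{L_0}$ with uniformly bounded coefficients. Substitute these combinations for the test functions. By (6), the new matrix $\tilde{\mathsf M}$ satisfies $|\tilde{\mathsf M}y|\ge|y|/8$.

Let $\mathsf A:\mathbb R^L\to\mathbb R^{2Q}$ send $y$ to the selected entries of $\ell(\sum_ly_l\psi_l)$. Since $\tilde{\mathsf M}$ is the product of $\mathsf A$ and a bounded matrix, $\mathsf A$ has a right inverse of bounded norm. Its $2Q$ singular values are therefore bounded below. The event in the lemma confines the projection of $Y$ on the row space of $\mathsf A$ to a ball of radius $C\epsilon/\sigma$. This has probability at most $C(\epsilon/\sigma)^{2Q}$. □

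**Proof of statement (i).** Let $\phi=\phi_0+\sigma Z$, so that $\|\phi\|_3\le C$. We may assume $t\le\sigma^2$. By Lemmas A.1 and A.2, the probability that some array of a given type has $|\ell(\phi)|\le t$ is at most

$$Ct^{-Q}(t/\sigma)^{2Q}=C(t/\sigma^2)^Q\le Ct/\sigma^2.$$

Suppose from now on that every array of both types has $|\ell(\phi)|>t$. Take a configuration with anchors and an individual $i$ with $s_i>0$, and write $F=F_i(\phi)$.

Fewer than $33D$ anchors have $s_j>F/t$. Otherwise they would form a type A array with all entries smaller than $t$ in absolute value. Also, at most one anchor is at distance less than $2\tau$ from $\xi_i$. Since $m=50D$, we can select $17D$ anchors with $s_j\le F/t$ and $|\xi_j-\xi_i|\ge2\tau$.

Reset their counterparts to $u_{k,j}=\xi_j$, and denote the new residuals by $\tilde E_{ij}$. This leaves $s_i$ unchanged and produces a type B array. Hence some selected $j$ has $|\tilde E_{ij}(\phi)|>ts_i$. In terms of the original counterparts,

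$$E_{ij}(\phi)-\tilde E_{ij}(\phi)=\sum_kp_k\int_0^1\nabla_y\phi_{r_k}\big(u_{k,i},\,\xi_j+\rho(u_{k,j}-\xi_j),\,\tilde\eta_k\big)\cdot(u_{k,j}-\xi_j)\,d\rho.$$

Replace each gradient by its value at $z_{ij}$. The resulting sum is at most $C\max_r|B_{r,j}|$ in absolute value. The replacement costs at most $C\sum_kp_k(|v_{k,i}|+|v_{k,j}|)|v_{k,j}|$. By the Cauchy–Schwarz inequality, the difference is thus at most $C(s_j+\sqrt{s_is_j})$ in absolute value. It follows that

$$ts_i\le F+CF/t+C\sqrt{s_iF/t}\le\tfrac12ts_i+CF/t^2.$$

Thus $s_i\le C_1F/t^3$, and $\phi$ is $t$-rigid when $t\le1/C_1$. For larger $t$, the probability bound is trivial after enlarging $C$.

**Proof of statement (ii).** Letting $t\to0$ shows that $\phi_0+\sigma Z$ is almost surely rigid. This gives prevalence and, as $\sigma\to0$, density.

For openness, let $\phi$ be $t$-rigid and let $C_0\|\phi'-\phi\|_2\le t^4/2$. Let $s$ be the largest imbalance among the anchors and $i$. Rigidity and Lemma 1 give $s\le t^{-4}F_i(\phi)\le t^{-4}F_i(\phi')+s/2$. Hence $\phi'$ is $(t/2)$-rigid. □

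### A.3 Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** The balls of radius $t$ around the $a_j$ are disjoint. Choosing one target individual in each gives anchors. Rigidity bounds every $s_i$ by $t^{-4}\|S^{(0)}-P_G^{(0)}\|_{\max}$, and Lemma 1 gives statement (i).

For statement (ii), choose each anchor independently and uniformly among the individuals in its ball. Bound the maximum defining $F_i$ by a sum and take expectations. Because the balls are disjoint and each holds at least $\beta N_G$ individuals,

$$s_i\le t^{-4}(\bar E_i/\beta+\bar E/\beta^2).$$

Lemma 1 gives the entrywise bound. By the Cauchy–Schwarz inequality, each of the matrices with entries $\bar E_i$, $\bar E_j$ and $\bar E$ has Frobenius norm at most $\|S^{(0)}-P_G^{(0)}\|_{\mathrm F}$. □

**Proof of Proposition 1.** Take $\delta=\delta^*$ and $u_{g,i}=\xi_{G,i}+\epsilon v_{g,i}$. The derivative of the pre-treatment residuals at $\epsilon=0$ is a linear map of $v$ from dimension $N_GKd$ to the smaller dimension $\binom{N_G}2$. Choose $v\ne0$ in its kernel. The pre-treatment residuals are then $O(\epsilon^2)$.

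Pick $(g,i)$ with $v_{g,i}\ne0$, and pick $j\ne i$. Choose a smooth symmetric $\phi_g^{(1)}$ with values in $(0,1)$ whose gradient at $(\xi_{G,i},\xi_{G,j})$ is a positive multiple of $(v_{g,i},0)$. Make the other components constant. The post-treatment residual of the pair $(i,j)$ has exact order $\epsilon$. □

### A.4 Proofs of Theorem 3 and Proposition 2

**Proof of Theorem 3.** Take an exact fit in period 0, and regard the points of $I=\operatorname{supp}\mathcal P$ as the individuals of a configuration. By continuity, (3) holds everywhere on $I\times I$. The projection of the compact set $I$ on the coordinate $\xi$ contains $\operatorname{supp}\mu_G$, so the configuration has anchors. Rigidity gives $s_i=0$ for all $i\in I$.

Now $b=0$ gives $\sum_g\delta_g\lambda_g=\lambda_G$. Likewise $V_i=0$ gives $u_g=\xi$ and $\eta_g=\eta_G$ whenever $\delta_g>0$. Conversely, these equalities imply (3) in both periods by (2). This proves statements (i) and (iii). Statement (ii) follows because an alignment can set $u_g=\xi$ exactly when $\mu_G\ll\mu_g$. □

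**Proof of Proposition 2.** Only necessity in statement (i) needs a new argument. As above, (3) holds on $I\times I$. Discard the donors with zero weight.

Write $f_G^{(0)}(x,y)=\sum_n\Psi_n(x)\Psi_n(y)$, where the coordinates of $\Psi$ are $\sqrt{\lambda_{G,3}c'}$, $\sqrt{\lambda_{G,2}}\,x$, and $\sqrt{\lambda_{G,1}(2c)^n/n!}\,x^ne^{-cx^2}$ for $n\ge0$. The map $\Psi$ is entire with values in $\ell^2$. All kernels in (3) are positive semidefinite. Hence, for finitely many points $i\in I$ and real numbers $y_i$,

$$\delta_g\lambda_{g,2}\Big(\sum_iy_iu_{g,i}\Big)^2\le\Big\|\sum_iy_i\Psi(\xi_i)\Big\|_{\ell^2}^2.$$

So $\Psi(\xi)\mapsto u_g$ extends to a bounded linear functional. Therefore $u_g=T_g(\xi)$ on $I$, for an entire function $T_g$ that is real on the real axis.

Since $\mu_G$ has full support, identity (3) extends from $[0,1]^2$ to $\mathbb C^2$. We evaluate it at $(z,\bar z)$, as in Carswell et al. (2003). All terms are then nonnegative, so

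$$\delta_g\lambda_{g,1}e^{4c(\operatorname{Im}T_g(z))^2}\le e^{4c|z|^2}+|z|^2+1.$$

The harmonic function $\operatorname{Im}T_g$ thus grows at most linearly. Hence $T_g(z)=\alpha_gz+\beta_g$ with real coefficients, and non-atomicity gives $\alpha_g\ne0$.

On $\mathbb R^2$, identity (3) now equates a polynomial with a combination of Gaussians in $x-y$. The polynomial is bounded and tends to zero as $|x-y|\to\infty$, so both sides vanish. Gaussians of different widths are linearly independent, and the donors' coefficients are positive, so $\alpha_g^2=1$.

Since $T_g$ maps $[0,1]$ into itself, it is $x$ or $1-x$. The coefficient of $x$ in the polynomial gives $\sum_g\delta_g\lambda_{g,2}\alpha_g\beta_g=0$, which excludes $1-x$. Finally, linear independence of the three components of $\phi^{(0)}$ gives $\sum_g\delta_g\lambda_g=\lambda_G$. □

### A.5 Proof of Theorem 4

Take a nonzero smooth function $\omega$ with compact support in the interior of $\Xi$. The vector field $X=(\partial_2\omega,-\partial_1\omega,0,\dots,0)$ is divergence free, so its flow $T_\epsilon$ preserves volume.

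**Proof of statement (i).** Write $\phi_1^\epsilon=\phi_1\circ(T_\epsilon\times T_\epsilon)$ and define

$$\Phi_\epsilon\phi=\big(\phi_1^\epsilon,\ \phi_2+(\delta_1^*/\delta_2^*)(\phi_1-\phi_1^\epsilon),\ \phi_3,\dots\big).$$

This is a homeomorphism of $\mathcal C^3$ with inverse $\Phi_{-\epsilon}$, and $\Phi_\epsilon\phi\to\phi$ as $\epsilon\to0$. It preserves the target's kernel and relabels donor 1. If $\phi\in W$, the rule returns $u=T_\epsilon^{-1}\xi$ at $\Phi_\epsilon\phi$. Hence $W\cap\Phi_\epsilon^{-1}W=\emptyset$ for all small $\epsilon\ne0$.

If $W$ were Borel and not meager, it would be comeager in a nonempty open set $U\subset\mathcal O$. For small $\epsilon$, both $W$ and $\Phi_\epsilon^{-1}W$ would be comeager in the nonempty open set $U\cap\Phi_\epsilon^{-1}U$. By Baire's theorem they would intersect, a contradiction.

**Proof of statement (ii).** Put $f=\phi_1$ and $f'=\delta^*\cdot\phi$, and compare the true coupling with $u=T_\epsilon\xi$. Only the cross term of the objective depends on $\epsilon$. Optimality of the true coupling therefore requires

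$$\mathcal J(\phi):=\frac{d}{d\epsilon}\Big|_{\epsilon=0}\iint d_f^2(T_\epsilon x,T_\epsilon x')\,d_{f'}^2(x,x')\,dx\,dx'=0.$$

The functional $\mathcal J$ is a continuous polynomial on $\mathcal C^3$. Its zero set is closed and nowhere dense unless $\mathcal J$ vanishes identically.

Since $\delta_2^*>0$, the kernels $f$ and $f'$ can be chosen freely. Take $f(x,y)=x_1y_1$ and $f'(x,y)=\beta_\pm(x)\beta_\pm(y)$, with $\beta_\pm(x)=x_1\pm X_1(x)$. Write $\Delta=x_1-x_1'$ and $\dot\Delta=X_1(x)-X_1(x')$. Then $\mathcal J$ is a positive multiple of $\iint\Delta\dot\Delta(\Delta\pm\dot\Delta)^2$. These two integrals differ by $4\iint\Delta^2\dot\Delta^2>0$, so at least one is nonzero.

**Proof of statement (iii).** The error of (4) is a bounded linear map of $\phi^{(1)}$ into $L^2$. It suffices to show that this map is nonzero. Suppose it is zero. For $\nu\le d$, take $\phi^{(1)}=(x_\nu y_\nu,0,\dots,0)$, and let $m_\nu(\xi)=\mathbb E[u_\nu\mid\xi]$ under the coupling for donor 1. Then

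$$\delta_1m_\nu(\xi)m_\nu(\xi')=\delta_1^*\xi_\nu\xi_\nu'\qquad\text{a.e.}$$

Integrating both variables gives $\delta_1=\delta_1^*$. Integrating one gives $m_\nu(\xi)=\xi_\nu$. Hence $\mathbb E(u_\nu-\xi_\nu)^2=\mathbb Eu_\nu^2-\mathbb E\xi_\nu^2=0$ for every $\nu$. The coupling is then the true one, a contradiction. □

### A.6 Proofs of Proposition 3 and Theorem 5

**Proof of Proposition 3.** Write $f_\gamma$ for the pre-treatment kernel in environment $\gamma$. For a law $\mu$ as in Assumption 1 (i), put $\Gamma(x,z)=\int f_\gamma(x,y)f_\gamma(z,y)\,d\mu(y)$.

*Separation.* Apply rigidity with environment $\gamma$ and a single donor with the same environment. Match anchors at $a$ to themselves, and match an individual at $x$ to $x'$. That individual has imbalance at least $|x-x'|/R$. Hence the quotient

$$\varphi=\frac{f_\gamma(x,\cdot)-f_\gamma(x',\cdot)}{|x-x'|}$$

has supremum norm at least $t^4/R$. We claim that there is $c>0$ such that, for all $\gamma$, $\mu$, $x$ and $x'$,

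$$\max_z|\Gamma(x,z)-\Gamma(x',z)|\ge c|x-x'|.\tag{7}$$

Otherwise take a sequence along which the ratio tends to zero. The quotients are uniformly bounded and uniformly Lipschitz. Along a subsequence, $\varphi_n\to\varphi\ne0$ uniformly, $\gamma_n\to\gamma$, and $\mu_n$ converges weakly to a law $\mu$ with full support.

The limit $\varphi$ is orthogonal in $L^2(\mu)$ to every $f_\gamma(z,\cdot)$. Since $\nabla_xf_{\gamma_n}\to\nabla_xf_\gamma$ uniformly, $\varphi$ is also a uniform limit of quotients formed with $f_\gamma$, and these lie in the span of the $f_\gamma(z,\cdot)$. Thus $\int\varphi^2d\mu=0$, which contradicts full support.

*Neighborhoods.* Fix a network and drop its index from $A$ and $\xi$. Put $n=\lceil N_g^{1/(d+1)}\rceil$ and $\epsilon=\sqrt{\log N_g/N_g}$. With large enough constants, each event below fails with probability at most any prescribed negative power of $N_g$.

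Partition $\Xi$ into cubes of side $h\asymp N_g^{-1/(d+1)}$, each containing at least $2n$ members of $\mathcal A$ in expectation. By Chernoff's bound, all cubes contain at least $n$.

For $i\ne l$, the products $A^{(0)}_{i,j}A^{(0)}_{l,j}$ with $j\in\mathcal B\setminus\{i,l\}$ are independent given $(\xi_i,\xi_l)$, with mean $\Gamma(\xi_i,\xi_l)$. Hoeffding's inequality and a union bound give, uniformly in $i$ and $k$,

$$\hat d(i,k)=\max_{l\ne i,k}|\Gamma(\xi_i,\xi_l)-\Gamma(\xi_k,\xi_l)|+O(\epsilon).$$

The function $z\mapsto\Gamma(x,z)-\Gamma(x',z)$ is $C|x-x'|$-Lipschitz, and every cube contains some $l\ne i,k$. For large $N_g$, inequality (7) therefore yields

$$\tfrac c2|\xi_i-\xi_k|-C\epsilon\le\hat d(i,k)\le C|\xi_i-\xi_k|+C\epsilon.$$

The cube containing $\xi_i$ supplies $n$ candidates with $\hat d\le C(h+\epsilon)$. Hence every $k\in\mathcal N_i$ has $|\xi_k-\xi_i|\le C(h+\epsilon)$.

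*Averaging.* The neighborhoods depend only on links with an endpoint in $\mathcal B$. Condition on those links and on the characteristics. The average over $\mathcal N_i\times\mathcal N_j$ has bias at most $C(h+\epsilon)+1/n$, where the last term accounts for diagonal entries. It is a combination of at most $n^2$ independent links with coefficients at most $2/n^2$. Hoeffding's inequality and a union bound control its noise by $C\sqrt{\log N_g}/n$ for all pairs and both periods. All these terms are $O(r_N)$, and a union bound over networks completes the proof. □

**Proof of Theorem 5.** Let $\epsilon_{\rm den}$ be the largest error in Step 0. With probability tending to one, $\epsilon_{\rm den}\le Cr_N$, the target contains anchors, and every point of $\Xi$ is within $Cr_N$ of an individual of each donor. We work on this event.

*Statement (i).* Convexity gives $\|\hat S^{(w)}-S^{(w)}\|_{\max}\le\epsilon_{\rm den}$. By Theorem 2,

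$$\|\hat S^{(1)}-P_G^{(1)}\|_{\max}\le\kappa(\hat F+2\epsilon_{\rm den})+\epsilon_{\rm den}.$$

*Statement (ii).* Take a feasible synthetic network attaining $F^*$. Rounding its weights to the grid raises its misfit by at most $J/N$. One choice in Step 1 uses its donors, these rounded weights, a set of anchors, and its counterparts for those anchors.

In Step 2, each remaining individual could take its counterparts from the same network. In the completed network, every estimated residual that involves an anchor is therefore at most $F^*+J/N+2\epsilon_{\rm den}$. The corresponding true residuals are at most $F^*+J/N+4\epsilon_{\rm den}$.

Rigidity then bounds all imbalances, and Lemma 1 applied to $\phi^{(0)}$ gives $\hat F\le C(F^*+r_N)$ for this candidate. Step 3 selects a candidate that fits at least as well, and statement (i) applies to it.

*Statement (iii).* Use the given weights and match each target individual to the donor individuals with the nearest characteristics. Then $s_i\le Cr_N$, so $F^*\le Cr_N$ by Lemma 1.

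*Statement (iv).* For small $\rho$, consider the $2^{d_\eta}$ cubes of side $\rho$ that have $\eta_G$ as a vertex. Each contains some donor's $\eta_g$, except with probability at most $2^{d_\eta}\exp(-cG\rho^{d_\eta})$. In that case $\eta_G$ lies in the convex hull of these points. By Carathéodory's theorem it is a convex combination of at most $d_\eta+1$ of them.

Use those weights and the nearest counterparts. Then $b=0$, the environment coordinates of $B_{1,i}$ vanish, and $s_i\le C(r_N+\rho^2)$. Taking $\rho$ to be a large multiple of $G^{-1/d_\eta}$ gives $F^*=O_p(r_N+G^{-2/d_\eta})$. The bound in statement (ii) is uniform over the environments, which completes the proof. □
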